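\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\vp}{\varphi}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newcommand{\db}{\bar\partial}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bbm}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\sbm}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
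\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Realizations of $J$-contractive functions]{De Branges--Rovnyak realizations of $J$-contractive functions on the complex right half-plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ball, Kurula, Staffans and Zwart realized every operator Schur function on the right half-plane by a canonical observable co-energy-preserving system node and by a canonical controllable energy-preserving one. We treat $J$-contractive functions of Potapov's class which are holomorphic on some right half-plane. The input and output spaces are separable Kre\u\i n spaces, and the state space remains a Hilbert space. Each of the two realizations, if it exists, is unitarily similar to an explicit model, and both exist if the function is bounded on a right half-plane. For finite-dimensional input and output spaces we give necessary and sufficient conditions on the function for the existence of either realization, and of a conservative one. Examples show that the three existence problems differ, that boundedness is not necessary, and that the first Hille--Yosida estimate is not sufficient.
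\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A rational matrix function without a pole at infinity can be written as $\vp(\lambda)=D+C(\lambda-A)^{-1}B$. It is then the transfer function of the system $\dot x=Ax+Bu$, $y=Cx+Du$. For irrational functions on $\C^+$ the system matrix is replaced by a \emph{system node}. This is a closed operator $S:(x,u)\mapsto(z,y)$ from $\cX\oplus\cU$ to $\cX\oplus\cY$ whose main operator $A$ generates a $C_0$-semigroup; see \cite{St} and Section \ref{sec:nodes}. A \emph{realization} of $\vp$ is a system node whose transfer function agrees with $\vp$ on some right half-plane. Every state space $\cX$ in this paper is a Hilbert space.

Let $\cU$ and $\cY$ be separable Hilbert spaces with self-adjoint unitary operators $J_\cU$ and $J_\cY$, and write $[u,u']=\ip{J_\cU u}{u'}$ and $[y,y']=\ip{J_\cY y}{y'}$. A system node is \emph{energy preserving} if
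\begin{equation}\label{eq:energy}
2\re\ip zx=[u,u]-[y,y]
\end{equation}
on its graph. It is \emph{co-energy preserving} if its adjoint is energy preserving, and \emph{conservative} if it has both properties. With $\wt\vp(\mu)=\vp(\ov\mu)^*$, the de Branges--Rovnyak kernels are
\[
K_o(\mu,\lambda)=\frac{J_\cY-\vp(\mu)J_\cU\vp(\lambda)^*}{\mu+\ov\lambda},\qquad
K_c(\mu,\lambda)=\frac{J_\cU-\wt\vp(\mu)J_\cY\wt\vp(\lambda)^*}{\mu+\ov\lambda}.
\]
When they are positive, we denote their reproducing kernel Hilbert spaces by $\cH_o$ and $\cH_c$. The following half-plane version of the theory of de Branges and Rovnyak \cite{dBR} is due to Ball, Kurula, Staffans and Zwart.

\begin{thm}[{\cite[Thms 1.6 and 1.7]{BKSZ}}]\label{thm:old}
Let $J_\cU=1$ and $J_\cY=1$, and let $\vp$ be a Schur function on $\C^+$. Then the quadruples $(z,y,x,u)\in\cH_o\times\cY\times\cH_o\times\cU$ with
\begin{equation}\label{eq:So}
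z(\mu)=\mu x(\mu)+\vp(\mu)u-y
\end{equation}
form the graph of an observable co-energy-preserving realization of $\vp$. There is also a controllable energy-preserving realization on $\cH_c$. Both are unique up to unitary similarity.
\end{thm}

We ask what becomes of this theorem when $J_\cU$ and $J_\cY$ are indefinite, as they are for chain scattering matrices. Split $\cU=\cU_+\oplus\cU_-$ and $\cY=\cY_+\oplus\cY_-$ into the eigenspaces of $J_\cU$ and $J_\cY$, and write $\vp=[\vp_{ij}]$ accordingly. The \emph{Potapov class} $\cP(\cU,\cY)$ consists of the functions $\vp$ such that, on some right half-plane, $\vp$ is holomorphic, $\vp_{22}$ has boundedly invertible values, and the Potapov--Ginzburg transform
\begin{equation}\label{eq:PG}
b=\bbm{\vp_{11}-\vp_{12}\vp_{22}^{-1}\vp_{21}&\vp_{12}\vp_{22}^{-1}\\-\vp_{22}^{-1}\vp_{21}&\vp_{22}^{-1}}:
\bbm{\cU_+\\\cY_-}\to\bbm{\cY_+\\\cU_-}
\end{equation}
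agrees with a Schur function on $\C^+$. If $\cU_-=\cY_-=\{0\}$, this is the Schur class. For square matrices with $J_\cU=J_\cY=J$ it consists of the meromorphic functions on $\C^+$ with $\vp^*J\vp\le J$ and no poles in some right half-plane; see \cite{AD}. Such a function is \emph{$J$-inner} if $b$ has unitary boundary values.

For $\vp\in\cP(\cU,\cY)$ both kernels are positive. Let $S_o$ be the set of quadruples in $\cH_o\times\cY\times\cH_o\times\cU$ which satisfy \eqref{eq:So}. Let $S_c$ be the set of quadruples in $\cH_c\times\cY\times\cH_c\times\cU$ which satisfy
\begin{equation}\label{eq:Sc}
z(\mu)=-\mu x(\mu)-\wt\vp(\mu)J_\cY y+J_\cU u
\quad\text{and}\quad 2\re\ip zx=[u,u]-[y,y].
\end{equation}
We call such a set a system node if it is the graph of one.

\begin{thm}\label{thm:models}
Let $\vp\in\cP(\cU,\cY)$.
\begin{enumerate}
\item The function $\vp$ has an observable co-energy-preserving realization if and only if $S_o$ is a system node. In that case $S_o$ is such a realization, every other one is unitarily similar to it, and $y=\lim_{\eta\to+\infty}(\eta x(\eta)+\vp(\eta)u)$ in \eqref{eq:So}.
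\item The function $\vp$ has a controllable energy-preserving realization if and only if $S_c$ is a system node. In that case $S_c$ is such a realization, and every other one is unitarily similar to it.
\item If $\vp$ is bounded on some right half-plane, or has a conservative realization, then $S_o$ and $S_c$ are system nodes.
\end{enumerate}
\end{thm}

This contains Theorem \ref{thm:old}. It also settles a point left open at the end of \cite[\S4.1]{BKSZ}, namely the description of the domain of the main operator $A_c$ of the controllable model. For a Schur function, $x\in\cH_c$ lies in this domain exactly when there is a $y$ such that $z(\mu)=-\mu x(\mu)-\wt\vp(\mu)y$ belongs to $\cH_c$ and $2\re\ip zx=-\|y\|^2$. Then $A_cx=z$ and $C_cx=y$.

Outside the Schur class the models need not be system nodes, because the semigroup may fail to exist. Our main result decides when they are, for finite-dimensional $\cU$ and $\cY$. It uses the following test.

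A \emph{weight} on the line $\ell_\sigma=\sigma+i\R$ is a smooth function $v$, with positive semidefinite $n\times n$ values, whose Poisson integral $V(\mu)=P_\mu[v]$ converges for $\re\mu>\sigma$. Let $V^\sharp$ be a Hermitian harmonic conjugate of $V$, so that $V+iV^\sharp$ is holomorphic, and let $v^\sharp$ be its boundary function. For two weights we write $(v,w)\in\cT(K)$ if, whenever $\re\mu>\sigma$,
\begin{equation}\label{eq:test}
\begin{aligned}
\tr\big(V(\mu)W(\mu)\big)&\le K,\\
P_\mu\big[(v^\sharp-V^\sharp(\mu))\,w\,(v^\sharp-V^\sharp(\mu))\big]&\le KV(\mu),\\
P_\mu\big[(w^\sharp-W^\sharp(\mu))\,v\,(w^\sharp-W^\sharp(\mu))\big]&\le KW(\mu).
\end{aligned}
\end{equation}

\begin{defn}\label{def:T}
Let $\cU=\cY=\C^n$, $J_\cU=J_\cY=J$ and $\vp\in\cP(\cU,\cY)$. Put $N_c=J-\vp^*J\vp$ and $N_o=J-\vp J\vp^*$. We say that $\vp$ satisfies \emph{condition} (T) if the following hold.
\begin{itemize}
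\item[(T1)] As $\eta\to+\infty$ we have $N_o(\eta)=o(\eta)$, and for some constant $\zeta$ with $|\zeta|=1$ the inverse $(1+\zeta\vp(\eta))^{-1}$ exists and is $o(\eta)$.
\item[(T2)] With $v=\re\big((1+\zeta\vp)^{-1}(1-\zeta\vp)J\big)$, there is a $K$ such that for all large $\sigma$ the restrictions of $(v,N_c)$ and $(JvJ,N_o)$ to $\ell_\sigma$ belong to $\cT(K)$.
\end{itemize}
\end{defn}

For a rectangular matrix function $\vp\in\cP(\cU,\cY)$ we have $\dim\cU_-=\dim\cY_-$. We obtain a square function $\vp^\square$ by enlarging $\cU_+$ or $\cY_+$, filling in zeros, and identifying the two spaces and their signature operators unitarily. The proof will show that neither these choices nor the choice of $\zeta$ in (T1) matter.

Finally, let $a_0$ be an outer function such that $a_0^*a_0$ is the largest factorable minorant of $1-b^*b$ on $i\R$; see \cite[\S V.4]{SzNF}. The \emph{defect function} of $\vp$ is $a_\vp=a_0\sbm{1&0\\\vp_{21}&\vp_{22}}$. Its target space has dimension at most $\dim\cU$ and is given the signature operator $1$.

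\begin{thm}\label{thm:main}
Let $\cU$ and $\cY$ be finite dimensional and let $\vp\in\cP(\cU,\cY)$. Then $\vp$ has
\begin{enumerate}
\item a conservative realization if and only if $\vp^\square$ satisfies {\rm(T)};
\item an observable co-energy-preserving realization if and only if $\sbm{\vp\\a_\vp}^\square$ satisfies {\rm(T)};
\item a controllable energy-preserving realization if and only if $\sbm{\wt\vp\\a_{\wt\vp}}^\square$ satisfies {\rm(T)}.
\end{enumerate}
If $\vp$ is square and $J$-inner, all three conditions reduce to {\rm(T)} for $\vp$.
\end{thm}

Section \ref{sec:examples} shows that the three conditions differ already for $2\times2$ functions. It also shows that a test like \eqref{eq:test} cannot be avoided: it is not enough that the main operator satisfies $\|(\lambda-A)^{-1}\|=O(1/\re\lambda)$.

On the disk, models with indefinite coefficient spaces are classical \cite{Ba,ADRS}, and no question of semigroup generation arises. On the half-plane, conservative realizations of Schur functions go back to Arov and Nudelman \cite{AN}. Ball, Kurula and Staffans \cite{BKS} gave an explicit conservative model for the Schur class. They also expressed the output of the controllable model through a past/future map, which \eqref{eq:Sc} does not need. Keeping the graph of a system and changing its splitting into input and output is the state/signal point of view of \cite{AKS}. For bounded $\vp$ this amounts to a well-posed partial flow inversion, cf.\ \cite{SW}, so that case of Theorem \ref{thm:models} rests on known ideas. The new difficulty lies in unbounded $\vp$.

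Descriptions of $J$-contractive functions as characteristic functions of unbounded operators, with no semigroup required, can be found in \cite{DM}. Gubreev and Latushkin \cite{GL} used matrix Muckenhoupt weights to study generation for finite-rank perturbations of operators with empty spectrum. The link between finite-rank perturbations and the two-weight problem for the Hilbert transform appears in Nikolski and Treil \cite{NT}. The scalar two-weight problem was solved in \cite{LSSU,La}. The matrix estimate that we use as a tool is proved in Section \ref{sec:weights} by adapting the methods of \cite{NTV,BCTW,CT}.

\medskip\noindent{\bf Notation.}
\begin{description}
\item[$\wt F$] The function $\lambda\mapsto F(\ov\lambda)^*$.
\item[$\re T$] The Hermitian part $(T+T^*)/2$.
\item[$\cH(K)$] The Hilbert space with reproducing kernel $K$.
\item[$\eta$] A real variable, tending to $+\infty$ in all limits.
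\item[$C_n$] A constant depending only on $n$, possibly different at each occurrence.
\end{description}
Holomorphic functions which agree on a right half-plane are identified. We often use the following standard fact. If $K(\mu,\lambda)=H(\mu)H(\lambda)^*$, then $x\mapsto H(\cdot)x$ is a co-isometry onto $\cH(K)$.

\section{The spaces $\cH_o$ and $\cH_c$ for the Potapov class}

For $u\in\cU$ and $y\in\cY$ put $u'=(u_+,y_-)$ and $y'=(y_+,u_-)$. Then
\begin{equation}\label{eq:swap}
[u,u]-[y,y]=\|u'\|^2-\|y'\|^2 .
\end{equation}
A superscript $b$ marks the objects attached to the Schur function $b$ in \eqref{eq:PG}.

\begin{lem}\label{lem:spaces}
Let $\vp\in\cP(\cU,\cY)$ and put $\Theta=\sbm{1&-\vp_{12}\\0&-\vp_{22}}$. Then
\begin{equation}\label{eq:Theta}
\vp(\mu)u-y=\Theta(\mu)\big(b(\mu)u'-y'\big).
\end{equation}
Moreover $\wt\vp\in\cP(\cY,\cU)$, the kernels $K_o$ and $K_c$ are positive, and multiplication by $\Theta$ is unitary from $\cH_o^b$ onto $\cH_o$. For $x,z\in\cH_o^b$ we have $(z,y',x,u')\in S_o^b$ if and only if $(\Theta z,y,\Theta x,u)\in S_o$.
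\end{lem}

\begin{proof}
Identity \eqref{eq:Theta} follows by multiplying out \eqref{eq:PG}. It says that $[\,\vp\ \ {-1}\,]=\Theta\,[\,b\ \ {-1}\,]\,\pi$, where $\pi:(u,y)\mapsto(u',y')$ is unitary. By \eqref{eq:swap}, $\pi$ transforms $J_\cU\oplus(-J_\cY)$ into $1\oplus(-1)$. Hence
\[
K_o(\mu,\lambda)=\Theta(\mu)K_o^b(\mu,\lambda)\Theta(\lambda)^*.
\]
Since $\Theta$ has invertible values, the claims about $\cH_o$ and $S_o$ follow. The transform \eqref{eq:PG} of $\wt\vp$ is $\wt b$ with the signs of the off-diagonal blocks changed, which is a Schur function. Finally, $K_c$ is the kernel $K_o$ of $\wt\vp$.
\end{proof}

\section{Background on system nodes}\label{sec:nodes}

\subsection{Formal realizations}

We recall some facts from \cite[\S3]{BKSZ}. Let $A$ generate a $C_0$-semigroup on $\cX$, and let $A|_\cX:\cX\to\cX_{-1}$ be its extension to the extrapolation space. A system node with main operator $A$ is specified by bounded operators $B:\cU\to\cX_{-1}$ and $C:\operatorname{dom}A\to\cY$ and by the value of its transfer function $\vp$ at one point of the resolvent set. These data may be chosen freely. Put
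\[
R(\lambda)=(\lambda-A)^{-1},\qquad k(\lambda)=(\lambda-A|_\cX)^{-1}B,\qquad c(\lambda)=CR(\lambda).
\]
For each $\lambda$ in the resolvent set, the graph of the node consists of the $(z,y,x,u)$ with
\begin{equation}\label{eq:graph}
x=R(\lambda)(\lambda x-z)+k(\lambda)u,\qquad y=c(\lambda)(\lambda x-z)+\vp(\lambda)u .
\end{equation}
The node is \emph{observable} if $c(\cdot)x=0$ on a right half-plane implies $x=0$. Its adjoint is a system node with transfer function $\wt\vp$, and the node is \emph{controllable} if the adjoint is observable.

\begin{defn}
A \emph{formal realization} of $\vp$ is a subspace $\cG\subset\cX\times\cY\times\cX\times\cU$ with two properties. First, $(z,0,0,0)\in\cG$ only for $z=0$. Second, there are holomorphic functions $R,k,c$ on a right half-plane, with bounded operators as values, such that \eqref{eq:graph} describes $\cG$ for each $\lambda$ in that half-plane.

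We call $\cG$ \emph{passive} if $2\re\ip zx\le[u,u]-[y,y]$ on $\cG$. We call it \emph{conservative} if equality holds and
\begin{equation}\label{eq:cc}
c(\mu)c(\lambda)^*=K_o(\mu,\lambda).
\end{equation}
\end{defn}

The map $(z,y,x,u)\mapsto(\lambda x-z,u)$ is a bijection from $\cG$ onto $\cX\times\cU$. Comparing \eqref{eq:graph} at two points gives
\begin{equation}\label{eq:res}
\begin{gathered}
R(\lambda)-R(\mu)=(\mu-\lambda)R(\mu)R(\lambda),\qquad k(\lambda)-k(\mu)=(\mu-\lambda)R(\mu)k(\lambda),\\
c(\lambda)-c(\mu)=(\mu-\lambda)c(\mu)R(\lambda).
\end{gathered}
\end{equation}
For a system node, $\eta R(\eta)$ and its adjoint tend strongly to $1$. Since $c(\eta)=c(\mu)(1+(\mu-\eta)R(\eta))$, we then have
\begin{equation}\label{eq:decay}
c(\eta)\to0\quad\text{and}\quad c(\eta)^*\to0\quad\text{strongly.}
\end{equation}

If \eqref{eq:energy} holds on $\cG$, then polarization on the elements $(\lambda k(\lambda)u,\vp(\lambda)u,k(\lambda)u,u)$ gives
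\begin{equation}\label{eq:kk}
k(\mu)^*k(\lambda)=\frac{J_\cU-\vp(\mu)^*J_\cY\vp(\lambda)}{\ov\mu+\lambda}.
\end{equation}
For the adjoint of a system node, the role of $k$ is played by $\wt c$. Thus every co-energy-preserving system node satisfies \eqref{eq:cc}. In particular, the graph of a conservative system node is a conservative formal realization.

\begin{lem}\label{lem:swap}
Let $\vp\in\cP(\cU,\cY)$, and let $S'$ be a realization of $b$ with associated functions $R',k',c'$. Then $\cG=\{(z,y,x,u):(z,y')=S'(x,u')\}$ is a formal realization of $\vp$, with
\begin{equation}\label{eq:Rswap}
c=\Theta c',\qquad R=R'-k'|_{\cY_-}\,\vp_{22}\,P_{\cU_-}c' .
\end{equation}
It is passive if $S'$ is passive, and conservative if $S'$ is conservative.
\end{lem}

\begin{proof}
Put $x_0=\lambda x-z$. By \eqref{eq:Theta}, the equation $y'=c'(\lambda)x_0+b(\lambda)u'$ is equivalent to $y=\Theta(\lambda)c'(\lambda)x_0+\vp(\lambda)u$. Inserting the resulting $y_-$ into $x=R'(\lambda)x_0+k'(\lambda)u'$ gives \eqref{eq:graph} and \eqref{eq:Rswap}. The last claim follows from \eqref{eq:swap} and the kernel identity in the proof of Lemma \ref{lem:spaces}.
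\end{proof}

Every Schur function has a conservative realization \cite{AN}, \cite[Thm 1.1]{BKS}. Hence every $\vp\in\cP(\cU,\cY)$ has a conservative formal realization.

\subsection{Generation of the semigroup}

We say that a holomorphic function $R$, whose values are bounded operators on $\cX$, satisfies (G) if there is an $M$ such that
\[
\sigma\int_\R\|R(\sigma+it)x\|^2\,dt\le M\|x\|^2,\qquad x\in\cX,
\]
for all large $\sigma$. Averaging the subharmonic function $\|R(\cdot)x\|^2$ over the disk with centre $\lambda$ and radius $\frac12\re\lambda$, we see that (G) implies
\begin{equation}\label{eq:kreiss}
\|R(\lambda)\|=O(1/\re\lambda)\quad\text{on a right half-plane.}
\end{equation}
We use the theorem of Gomilko \cite{Go} and Shi and Feng \cite{SF}, after a shift of the operator. It says that a closed densely defined operator on a Hilbert space generates a $C_0$-semigroup if and only if its resolvent $R$ exists on a right half-plane and both $R$ and $\wt R$ satisfy (G).

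\begin{lem}\label{lem:node}
A formal realization is a system node if and only if $R$ has injective values and $R$ and $\wt R$ satisfy {\rm(G)}. Injectivity holds if none of the functions $c(\cdot)x$ is a nonzero constant.
\end{lem}

\begin{proof}
Necessity follows from the theorem just quoted. Conversely, by \eqref{eq:kreiss} the vectors $\eta R(\eta)x$ are bounded, and $R(\mu)(\eta R(\eta)x-x)\to0$ by \eqref{eq:res}. As $R(\mu)$ is injective, $\eta R(\eta)x\to x$ weakly. Thus $R$ is the resolvent of a closed densely defined operator $A$, and $A$ is a generator. Fix $\lambda$. The system node with data $A$, $B=(\lambda-A|_\cX)k(\lambda)$, $C=c(\lambda)(\lambda-A)$ and $\vp(\lambda)$ has the graph \eqref{eq:graph}.

If $R(\lambda)x=0$, then $c(\cdot)x$ is constant by \eqref{eq:res}. If this constant is zero, then $(-x,0,0,0)\in\cG$, so $x=0$.
\end{proof}

\begin{lem}\label{lem:G}
In each of the following cases $R$ and $\wt R$ satisfy {\rm(G)}.
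\begin{enumerate}
\item On a right half-plane, $R$ is the everywhere defined resolvent of a dissipative linear relation.
\item $R=k_0c_0$, where $x\mapsto c_0(\cdot)x$ and $x\mapsto\wt k_0(\cdot)x$ are bounded from $\cX$ into the vector-valued $H^2$ space of a right half-plane.
\end{enumerate}
\end{lem}

\begin{proof}
In the first case the relation is maximal dissipative. It is therefore the orthogonal sum of the generator of a contraction semigroup and a purely multivalued relation, whose resolvent is zero. In the second case $\|k_0(\lambda)\|^2$ and $\|c_0(\lambda)\|^2$ are $O(1/\re\lambda)$, by the bound for point evaluations in $H^2$. Use this pointwise bound for the left factor and the $H^2$ bound for the right one.
\end{proof}

\section{The two functional models}

Fix $\vp\in\cP(\cU,\cY)$. The node $S_o^b$ is passive, being the adjoint of a passive node \cite[Prop.\ 3.10]{BKSZ}. By Lemmas \ref{lem:spaces} and \ref{lem:swap}, $S_o$ is a passive formal realization of $\vp$. From \eqref{eq:So} we read off its functions:
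\begin{equation}\label{eq:Ro}
(R_o(\lambda)x)(\mu)=\frac{x(\mu)-x(\lambda)}{\lambda-\mu},\quad
(k_o(\lambda)u)(\mu)=\frac{\vp(\mu)-\vp(\lambda)}{\lambda-\mu}u,\quad
c_o(\lambda)x=x(\lambda).
\end{equation}

\subsection{The controllable energy-preserving model}

\begin{prop}\label{prop:Sc}
The set $S_c$ is the closed linear span of the quadruples
\begin{equation}\label{eq:span}
\big(\lambda K_c(\cdot,\ov\lambda)u,\ \vp(\lambda)u,\ K_c(\cdot,\ov\lambda)u,\ u\big).
\end{equation}
It is the adjoint of the linear relation $S_o$ formed with $\wt\vp$.
\end{prop}

\begin{proof}
Make $\cH_c\times\cY\times\cH_c\times\cU$ into a Kre\u\i n space with the form
\[
Q\big((z,y,x,u),(z_1,y_1,x_1,u_1)\big)=[u,u_1]-[y,y_1]-\ip z{x_1}-\ip x{z_1}.
\]
Let $\cN$ be the closed span of the vectors \eqref{eq:span}, and let $\cM$ be the set of solutions of the first equation in \eqref{eq:Sc}. The reproducing property shows that $\cM$ is the $Q$-orthogonal complement of $\cN$. Hence $\cN$ is the $Q$-orthogonal complement of $\cM$. The formula for $K_c$ gives $\cN\subset\cM$. So $Q$ vanishes on $\cN$, and $\cN\subset S_c$.

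A quadruple $(z,y,x,u)$ lies in $\cM$ exactly when $(-z,J_\cU u,x,J_\cY y)$ lies in the observable model of $\wt\vp$. That model is passive, so $Q$ is nonpositive on $\cM$. An element $p\in S_c$ lies in $\cM$ and has $Q(p,p)=0$. By the Cauchy--Schwarz inequality it is $Q$-orthogonal to $\cM$, so $p\in\cN$.

Under the same correspondence, $Q$-orthogonality to $\cM$ is the defining property of the adjoint relation.
\end{proof}

For Schur functions, the closed span of \eqref{eq:span} is the definition of the controllable model in \cite[\S4.1]{BKSZ}.

\subsection{The observable model and uniqueness}

\begin{proof}[Proof of Theorem \ref{thm:models}]
(1) Suppose that $S_o$ is a system node. It realizes $\vp$, and it is observable by \eqref{eq:Ro}. It is co-energy preserving by Proposition \ref{prop:Sc} applied to $\wt\vp$. By \eqref{eq:decay} we have $z(\eta)\to0$ for $z\in\cH_o$, which gives the formula for $y$.

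Now let $S$ be any observable co-energy-preserving realization. By \eqref{eq:cc} and observability, $\Delta:x\mapsto c(\cdot)x$ is unitary from $\cX$ onto $\cH_o$. If $(z,y)=S(x,u)$, then the second equation in \eqref{eq:graph} says that $(\Delta z,y,\Delta x,u)\in S_o$. Both the graph of $S$ and the set $S_o$ are parametrized bijectively by $(\lambda x-z,u)$, so all elements of $S_o$ arise in this way. Thus $S_o$ is a system node unitarily similar to $S$.

(2) Apply (1) to $\wt\vp$, take adjoints, and use Proposition \ref{prop:Sc}.

(3) Both hypotheses pass to $\wt\vp$, so it is enough to treat $S_o$. We use Lemma \ref{lem:node}.

Let $\vp$ be bounded on a right half-plane. Then so is $\Theta$. Hence the functions in $\cH_o=\Theta\cH_o^b$ tend to zero as $\re\mu\to\infty$. For the passive node $S'=S_o^b$, the maps $x\mapsto c'(\cdot)x$ and $x\mapsto\wt{k'}(\cdot)x$ are contractions into $H^2$; see \cite[Thm 2.4]{BKS}. By \eqref{eq:Rswap} and Lemma \ref{lem:G}, $R_o$ and $\wt R_o$ satisfy (G).

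If $\vp$ has a conservative realization, then $\Delta:x\mapsto c(\cdot)x$ is a co-isometry onto $\cH_o$. By \eqref{eq:decay}, $\cH_o$ contains no nonzero constants. By \eqref{eq:res} and \eqref{eq:Ro} we have $\Delta R=R_o\Delta$, so $R_o=\Delta R\Delta^*$. Again $R_o$ and $\wt R_o$ satisfy (G).
\end{proof}

\subsection{Conservative completion of the observable model}

The next lemma is a half-plane form of the familiar relation between co-isometric realizations and defect functions.

\begin{lem}\label{lem:completion}
The function $\sbm{\vp\\a_\vp}$ has a conservative formal realization on $\cH_o$ with $R=R_o$.
\end{lem}

\begin{proof}
Up to the order of its rows, the transform \eqref{eq:PG} of this function is $\sbm{b\\a_0}$. By Lemma \ref{lem:swap}, it suffices to make $S_o^b$ conservative by adding an output with transfer function $a_0$.

A system node for a Schur function is energy preserving or co-energy preserving exactly when its Cayley transform is isometric or co-isometric, respectively \cite[Rem.\ 6.1]{BKSZ}. So the Cayley transform of $S_o^b$ is a co-isometry. It becomes unitary if the orthogonal projection onto its kernel is added as a new row. By \cite[(6.1)]{BKSZ} this row defines a new output for the node. The enlarged node is conservative; let $\sbm{b\\a}$ be its transfer function.

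Since $a^*a\le1-b^*b$, we have $a=\theta a_0$ with a Schur function $\theta$ \cite[Props V.4.1 and V.4.2]{SzNF}. The kernel $K_o$ of $\sbm{b\\a}$ is therefore the sum of a positive kernel and $0\oplus K_o^\theta$. Hence $(0,h)$ has the form $c(\cdot)x$ for each $h\in\cH(K_o^\theta)$, where $c$ belongs to the enlarged node. Observability of $S_o^b$ forces $x=0$. Thus $\theta(\mu)\theta(\lambda)^*=1$ for all $\mu$ and $\lambda$, so $\theta$ is a constant co-isometry.

The enlarged node is observable and conservative. By Theorem \ref{thm:old} and \cite[Thm 5.6]{BKSZ}, the only factorable minorant of $1-b^*b-a^*a$ is then zero. But $a_0^*(1-\theta^*\theta)a_0$ is such a minorant, and $a_0$ is outer. So $\theta$ is unitary, and it can be absorbed into the new output.
\end{proof}

\section{A weighted inequality}\label{sec:weights}

For a weight $v$ on $\ell_\sigma$ put $V_+=\frac12(V+iV^\sharp)$. Let $\cL_\sigma(v)$ be the Hilbert space of functions on $\re\mu>\sigma$ with reproducing kernel
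\[
\frac{V_+(\mu)+V_+(\lambda)^*}{\mu+\ov\lambda-2\sigma}.
\]

\begin{prop}\label{prop:weights}
Let $v$ and $w$ be $n\times n$ weights on $\ell_\sigma$. Consider the inequality
\begin{equation}\label{eq:embed}
\frac1{2\pi}\int_{\ell_\sigma}\ip{wg}g\,dt\le K\|g\|^2_{\cL_\sigma(v)}
\end{equation}
for those $g\in\cL_\sigma(v)$ which extend continuously to $\ell_\sigma$.
\begin{enumerate}
\item If \eqref{eq:embed} holds, then $(v,w)\in\cT(36nK)$.
\item If $(v,w)\in\cT(K)$, then \eqref{eq:embed} holds with $C_nK$ in place of $K$.
\end{enumerate}
\end{prop}

The proof of (2) follows the scheme of Nazarov, Treil and Volberg \cite{NTV} for martingale transforms, which was extended to matrix weights in \cite{BCTW}. Here Green's formula takes the place of the filtration.

We pass to the unit disk by $z=(\mu-\sigma-1)/(\mu-\sigma+1)$ and $h(z)=(\mu-\sigma+1)g(\mu)/\sqrt2$. The conditions \eqref{eq:test} keep their form, and the weights become integrable on $\T$ and smooth off the point $1$. Let $m$ be normalized arc length and put $\|f\|_v^2=\int_\T\ip{vf}f\,dm$. Then \eqref{eq:embed} becomes $\|h\|_w^2\le K\|h\|^2_{\cH(L_v)}$, where
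\[
L_v(z,z')=\frac{V_+(z)+V_+(z')^*}{1-z\ov{z'}}=\int_\T\frac{v(\tau)\,dm(\tau)}{(1-z\ov\tau)(1-\ov{z'}\tau)} .
\]
Thus $\cH(L_v)$ consists of the Cauchy integrals $\cC(vf)$ with $\|f\|_v<\infty$, and it carries the quotient norm.

\subsection{Smooth weights}

In this subsection $v$ and $w$ are smooth and positive definite on all of $\T$. We write Green's formula as
\[
\int_\T p\,dm=p(0)+\int\partial\db p\;d\varpi,\qquad d\varpi=\frac2\pi\log\frac1{|z|}\,dx\,dy .
\]
The symbol $D$ runs over $\partial$ and $\db$. Let $\Phi$ be a harmonic vector or matrix function, let $X$ be smooth and positive definite, and put $F=X^{-1}\Phi$. Differentiation gives
\begin{equation}\label{eq:convex}
\partial\db(\Phi^*X^{-1}\Phi)=\sum_D(DF)^*X(DF)-F^*(\partial\db X)F .
\end{equation}
For a smooth vector function $f$ on $\T$ let $\Phi(z)=P_z[vf]$ and $F=V^{-1}\Phi$. Then \eqref{eq:convex} yields
\begin{equation}\label{eq:LP}
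\|f\|_v^2=\ip{VF}F(0)+\int\sum_D\ip{V\,DF}{DF}\,d\varpi .
\end{equation}

The next lemma and its proof are a continuous version of the matrix Carleson embedding theorem of Culiuc and Treil \cite{CT}.

\begin{lem}\label{lem:carleson}
Let $\Pi$ be smooth on the closed disk and zero on $\T$. Assume that $0\le\Pi\le V$ and $\gamma:=-\partial\db\Pi\ge0$. Then $\int\ip{\gamma F}F\,d\varpi\le C_n\|f\|_v^2$.
\end{lem}

\begin{proof}
Put $F_s=(V+s\Pi)^{-1}\Phi$ for $0\le s\le1$. Green's formula and \eqref{eq:convex} with $X=V+s\Pi$ give
\[
s\int\ip{\gamma F_s}{F_s}\,d\varpi\le\|f\|_v^2 .
\]
At each point of the disk, $p(s)=\det(1+sV^{-1}\Pi)F_s$ is a polynomial of degree less than $n$, and the determinant lies between $1$ and $2^n$. The $n$th difference of $p$ vanishes, so
\[
F=p(0)=\sum_{j=1}^n(-1)^{j+1}\binom nj\,p(j/n).
\]
Hence $\ip{\gamma F}F\le C_n\sum_{j=1}^n\ip{\gamma F_{j/n}}{F_{j/n}}$, and we integrate.
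\end{proof}

\begin{lem}\label{lem:smooth}
Assume that for all $z$ in the disk
\begin{equation}\label{eq:minus}
\tr\big(V(z)W(z)\big)\le\kappa,\qquad P_z\big[(V_+-V_+(z))^*w(V_+-V_+(z))\big]\le\kappa V(z),
\end{equation}
and that the same holds with $v$ and $w$ interchanged. Then $\|\cC(vf)\|_w\le C_n\sqrt\kappa\,\|f\|_v$.
\end{lem}

\begin{proof}
Let $f$ and $g$ be smooth. Define $\Phi$ and $F$ as above, and put $\Psi=P_z[wg]$ and $G=W^{-1}\Psi$. Since $\cC(vf)$ is the holomorphic part of $\Phi$,
\begin{equation}\label{eq:form}
\int_\T\ip{\cC(vf)}{wg}\,dm=\ip{\Phi(0)}{\Psi(0)}+\int\ip{\partial\Phi}{\partial\Psi}\,d\varpi .
\end{equation}
Let $M(z)=P_z[w(V_+-V_+(z))]$. It vanishes on $\T$, and $\partial\db M=-\db W\,\partial V$. We have $M(z)^*=P_z[v(W_+-W_+(z))]$, because both sides vanish on $\T$ and have the same Laplacian. By \eqref{eq:minus} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:diag}
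\|W^{1/2}V^{1/2}\|\le\sqrt\kappa,\qquad\|W^{-1/2}MV^{-1/2}\|\le\sqrt\kappa .
\end{equation}
Define
\[
Q=V_++W^{-1}M=W^{-1}P_z[wV_+],\qquad Q'=W_++V^{-1}M^*=V^{-1}P_z[vW_+].
\]
We claim that
\begin{equation}\label{eq:key}
\begin{aligned}
\ip{\partial\Phi}{\partial\Psi}+\partial\db\ip{MF}G
={}&\ip{V\partial F}{W\partial G}+\sum_D\ip{M\,DF}{DG}\\
&+\sum_D\ip{W(DQ)F}{DG}+\sum_D\ip{V\,DF}{(DQ')G}.
\end{aligned}
\end{equation}
To check this, expand the left side using $\Phi=VF$ and $\Psi=WG$. Eliminate the second derivatives by
\[
V\partial\db F=-\partial V\,\db F-\db V\,\partial F,\qquad
W\partial\db G=-\partial W\,\db G-\db W\,\partial G .
\]
The terms in which neither $F$ nor $G$ is differentiated cancel, because $\partial\db M=-\db W\partial V$. The terms in which both are differentiated form the first line of the right side. The terms in which only $G$ is differentiated are
\[
\ip{W(\partial V)F}{\partial G}+\sum_D\big\langle\big(DM-(DW)W^{-1}M\big)F,DG\big\rangle .
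\]
Since $\partial V_+=\partial V$ and $\db V_+=0$, this equals $\sum_D\ip{W(DQ)F}{DG}$. The remaining terms are symmetric to these, and \eqref{eq:key} follows.

Next put
\[
\Pi(z)=P_z[V_+^*wV_+]-(Q^*WQ)(z)=P_z\big[(V_+-Q(z))^*w(V_+-Q(z))\big].
\]
The last expression can only increase if $Q(z)$ is replaced by another matrix. So $0\le\Pi\le\kappa V$ by \eqref{eq:minus}. Also $\Pi=0$ on $\T$, and $-\partial\db\Pi=\sum_D(DQ)^*W(DQ)$ by \eqref{eq:convex}. Lemma \ref{lem:carleson} gives
\begin{equation}\label{eq:para}
\int\sum_D\|W^{1/2}(DQ)F\|^2\,d\varpi\le C_n\kappa\|f\|_v^2 .
\end{equation}
The corresponding bound holds for $V^{1/2}(DQ')G$.

As $M=0$ on $\T$, Green's formula shows that \eqref{eq:form} equals $\ip{VF}{WG}(0)+\ip{MF}G(0)$ plus the integral of \eqref{eq:key}. The values at $0$ and the first line of \eqref{eq:key} are estimated by \eqref{eq:diag} and \eqref{eq:LP}. The second line is estimated by \eqref{eq:para} and \eqref{eq:LP}. The total is at most $C_n\sqrt\kappa\,\|f\|_v\|g\|_w$. Smooth functions are dense, so the lemma follows.
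\end{proof}

\subsection{General weights}

\begin{proof}[Proof of Proposition \ref{prop:weights}]
(1) Taking $h=L_v(\cdot,z)\xi$ with $\xi\in\C^n$ gives
\begin{equation}\label{eq:plus}
P_z[X^*wX]\le KV(z),\qquad X=V_++V_+(z)^* .
\end{equation}
Let $g(\tau)=\xi/(1-\ov z\tau)$, and let $f$ be smooth and vanish near $1$. Then
\[
\int_\T\ip{\cC(vf)}{wg}\,dm=\int_\T\ip{vf}{\cC(wg)}\,dm,
\]
since both sides are the Abel sum of the same series of products of Fourier coefficients. Hence $\|\cC(wg)\|_v^2\le K\|g\|_w^2$. As $\cC(wg)=L_w(\cdot,z)\xi$, this is \eqref{eq:plus} with $v$ and $w$ interchanged.

By \eqref{eq:plus}, $P_z[wX]=\sqrt K\,W(z)^{1/2}TV(z)^{1/2}$ for some contraction $T$. On $\T$ we have
\begin{equation}\label{eq:X}
2X=v+V(z)+i\big(v^\sharp-V^\sharp(z)\big).
\end{equation}
Therefore, at the point $z$,
\[
\tfrac12\tr(VW)\le\re\tr P_z[wX]\le\big(nK\tr(VW)\big)^{1/2}.
\]
So $\tr(VW)\le4nK$, and in the limit $\tr(vw)\le4nK$. It follows that $VWV\le4nKV$ and $vwv\le4nKv$. Now \eqref{eq:plus} and \eqref{eq:X} give the second inequality of \eqref{eq:test} with the constant $3(4K+8nK)\le36nK$. The third is symmetric.

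(2) We may assume $K>0$. As before, $VWV\le KV$ and $vwv\le Kv$. Since $2(V_+-V_+(z))=v-V(z)+i(v^\sharp-V^\sharp(z))$ on $\T$, condition \eqref{eq:minus} holds with $\kappa=3K$. Consequently, for any two points $z,z'$ of the disk,
\begin{multline*}
(V_+(z')-V_+(z))^*\,W(z')\,(V_+(z')-V_+(z))\\
\le2P_{z'}\big[(V_+-V_+(z))^*w(V_+-V_+(z))\big]+6KV(z').
\end{multline*}
The right side is harmonic in $z'$ and is at most $12KV(z)$ at $z'=z$. Average over the circle $|z'|=r>|z|$ with respect to harmonic measure at $z$. This shows that the weights $v_r=V(r\,\cdot)$ and $w_r=W(r\,\cdot)$ satisfy \eqref{eq:minus} with $\kappa=12K$.

By Harnack's inequality the null space of $V(z)$ does not depend on $z$, and $V_+(z')-V_+(z)$ vanishes on it. So for fixed $r<1$ there is a constant $C(r)$ with
\[
(V_+(z')-V_+(z))^*(V_+(z')-V_+(z))\le C(r)V(z),\qquad|z|,|z'|\le r .
\]
All of this also holds with $v$ and $w$ interchanged. Hence, for small $\varepsilon>0$, Lemma \ref{lem:smooth} applies to $v_r+\varepsilon$ and $w_r+\varepsilon$ with $\kappa=13K$.

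The kernel
\[
L_{v_r+\varepsilon}(z,z')-L_v(rz,rz')=\frac{\varepsilon+(1-r^2)z\ov{z'}\,L_v(rz,rz')}{1-z\ov{z'}}
\]
is positive. Thus $h\mapsto h(r\,\cdot)$ is a contraction from $\cH(L_v)$ into $\cH(L_{v_r+\varepsilon})$. We obtain $\|h(r\,\cdot)\|_{w_r}^2\le C_nK\|h\|_{\cH(L_v)}^2$. Let $r\to1$ and use Fatou's lemma.
\end{proof}

\section{The realization criterion for matrix functions}

We first translate (G) into the test \eqref{eq:test}. We say that a pair of functions on a right half-plane \emph{passes the test} if, for some $K$, its restriction to $\ell_\sigma$ lies in $\cT(K)$ for all large $\sigma$. This property is unchanged by the reflection $\lambda\mapsto\ov\lambda$.

\begin{lem}\label{lem:reduction}
Let $R=R^0+k_0c_0$ on a right half-plane, where $R^0$ satisfies {\rm(G)} and the functions $k_0(\lambda):\C^n\to\cX$ and $c_0(\lambda):\cX\to\C^n$ are holomorphic. Assume that
\begin{equation}\label{eq:c0}
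c_0(\mu)c_0(\lambda)^*=\frac{Z(\mu)+Z(\lambda)^*}{2(\mu+\ov\lambda)}
\end{equation}
with $Z$ holomorphic and $Z(\eta)=o(\eta)$. Put $v=\re Z$ and $w(\lambda)=2(\re\lambda)k_0(\lambda)^*k_0(\lambda)$. Then $(v,w)$ passes the test if and only if $R$ satisfies {\rm(G)} and $w$ is Poisson integrable on $\ell_\sigma$ for all large $\sigma$.
\end{lem}

\begin{proof}
By \eqref{eq:c0}, $\re Z\ge0$. The Herglotz representation of $Z$ on $\re\mu>\sigma$ has no linear term, and $Z$ is holomorphic across $\ell_\sigma$. Hence $v$ is a weight on $\ell_\sigma$, and we may take $V_+=Z/2$. The kernel of $\cL_\sigma(v)$ is then
\[
c_0(\mu)\Big(1+\frac{2\sigma}{\mu+\ov\lambda-2\sigma}\Big)c_0(\lambda)^* .
\]
So $\cL_\sigma(v)$ consists of the functions
\[
g=c_0(\cdot)\big(x+\sqrt{2\sigma}\,h(\cdot)\big),\qquad x\in\cX,\quad h\in H^2(\re\mu>\sigma;\cX),
\]
and $\|g\|^2$ is the minimum of $\|x\|^2+\|h\|^2$ over all such representations. Almost everywhere on $\ell_\sigma$,
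\[
\ip{wg}g=2\sigma\big\|(R-R^0)(x+\sqrt{2\sigma}\,h)\big\|^2 .
\]
If \eqref{eq:embed} holds uniformly for large $\sigma$, then the choice $h=0$ shows that $R-R^0$, and hence $R$, satisfies (G).

Conversely, let $R$ satisfy (G). We have
\[
\ip{wg}g\le4\sigma\|(R-R^0)x\|^2+8\sigma^2\|R-R^0\|^2\|h\|^2 .
\]
By (G) and \eqref{eq:kreiss}, inequality \eqref{eq:embed} holds uniformly for large $\sigma$. Proposition \ref{prop:weights} completes both directions.
\end{proof}

\begin{prop}\label{prop:square}
Let $\vp$ be square, as in Definition \ref{def:T}, and let $\cG$ be a conservative formal realization of $\vp$. Then $\cG$ is a system node if and only if $\vp$ satisfies {\rm(T)}. In that case {\rm(T2)} holds for every $\zeta$ allowed in {\rm(T1)}.
\end{prop}

\begin{proof}
For all but finitely many unimodular $\zeta$, the function $\det(1+\zeta\vp)$ is not identically zero. Fix such a $\zeta$ and put
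\[
Z=(1+\zeta\vp)^{-1}(1-\zeta\vp)J,\qquad c_0=\zeta(1+\zeta\vp)^{-1}c .
\]
Then \eqref{eq:cc} gives \eqref{eq:c0}. A meromorphic function with $\re Z\ge0$ has no poles. Hence $(1+\zeta\vp)^{-1}=\frac12(1+ZJ)$ exists on a whole right half-plane, and it is $o(\eta)$ exactly when $Z(\eta)=o(\eta)$.

Consider the relation formed by the pairs $(x,z)$ such that $(z,y,x,-\zeta y)\in\cG$ for some $y$. It is dissipative by \eqref{eq:energy}. Solving \eqref{eq:graph} with $u=-\zeta y$ shows that its resolvent is $R^0=R-kc_0$. By Lemma \ref{lem:G}, $R^0$ and $\wt R^0$ satisfy (G).

If $Z(\eta)=o(\eta)$, then Lemma \ref{lem:reduction} applies to both decompositions
\begin{equation}\label{eq:two}
R=R^0+k\cdot c_0,\qquad\wt R=\wt R^0+\wt c\cdot\ov\zeta(1+\ov\zeta\wt\vp)^{-1}\wt k .
\end{equation}
By \eqref{eq:kk}, the pair of weights for the first is $(v,N_c)$. For the second, \eqref{eq:kk} gives \eqref{eq:c0} with $J\wt ZJ$ in place of $Z$. By \eqref{eq:cc}, its pair of weights is the reflection of $(JvJ,N_o)$.

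\emph{Sufficiency.} Assume (T). Then $R$ and $\wt R$ satisfy (G) by Lemma \ref{lem:reduction}. Also $c(\eta)c(\eta)^*=N_o(\eta)/(2\eta)\to0$, so no function $c(\cdot)x$ is a nonzero constant. By Lemma \ref{lem:node}, $\cG$ is a system node.

\emph{Necessity of} (T1). Let $\cG$ be a system node. Since $\cY$ is finite dimensional, \eqref{eq:decay} gives $N_o(\eta)=o(\eta)$. It also shows that $\cH_o=\{c(\cdot)x:x\in\cX\}$ contains no nonzero constants. Therefore
\[
\{(u,y):\vp(\cdot)u-y\in\cH_o\}
\]
is the graph of a linear map $D_0$ defined on a subspace of $\C^n$.

For $\zeta$ as above, the limit $L=\lim Z(\eta)/\eta\ge0$ exists. Suppose that $u=L\xi\ne0$ for some $\xi$. By \eqref{eq:c0}, the vectors $x_\eta=2c_0(\eta)^*\xi$ are bounded and $c_0(\mu)x_\eta\to u$ for every $\mu$. A weak limit point $x$ satisfies $c_0(\cdot)x=u$, that is, $c(\cdot)x=\vp(\cdot)u+\ov\zeta u$. So $-\ov\zeta$ is an eigenvalue of $D_0$. There are at most $n$ eigenvalues. Hence $L=0$ for all but finitely many $\zeta$, which proves (T1).

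\emph{Necessity of} (T2). By Lemma \ref{lem:node}, $R$ and $\wt R$ satisfy (G). For fixed $\mu$, \eqref{eq:res} gives
\[
k(\lambda)=k(\mu)+(\mu-\lambda)R(\lambda)k(\mu),\qquad
c(\lambda)^*=c(\mu)^*+(\ov\mu-\ov\lambda)R(\lambda)^*c(\mu)^* .
\]
So $N_c=2\sigma k^*k$ and $N_o=2\sigma cc^*$ are Poisson integrable on $\ell_\sigma$ for large $\sigma$. Lemma \ref{lem:reduction}, applied to \eqref{eq:two}, gives (T2) for each $\zeta$ allowed in (T1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\psi$ be a matrix function in a Potapov class, and let $\cG$ be a conservative formal realization of $\psi$. Its orthogonal sum with a conservative realization of a zero Schur function of the right size is a conservative formal realization of $\psi^\square$. By Lemma \ref{lem:node}, the sum is a system node exactly when $\cG$ is. By Proposition \ref{prop:square}, $\cG$ is therefore a system node if and only if $\psi^\square$ satisfies (T).

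Taking $\psi=\vp$ proves (1), since conservative formal realizations exist and include all conservative realizations.

For (2), take $\psi=\sbm{\vp\\a_\vp}$ and the formal realization of Lemma \ref{lem:completion}. It has the same function $R$ as $S_o$. By Lemma \ref{lem:node} it is a system node exactly when $S_o$ is, and Theorem \ref{thm:models} applies.

Assertion (3) is assertion (2) for $\wt\vp$. For $J$-inner $\vp$ the target spaces of both defect functions are $\{0\}$.
\end{proof}

\section{Examples}\label{sec:examples}

Let $Z_1$ and $Z_2$ be holomorphic scalar functions on $\C^+$ with $v_j=\re Z_j\ge0$ and $Z_j(\eta)=o(\eta)$. Put
\begin{equation}\label{eq:family}
J=-\bbm{0&1\\1&0},\qquad
\vp=\bbm{1&Z_1\\0&1}\bbm{1&0\\Z_2&1}=\bbm{1+Z_1Z_2&Z_1\\Z_2&1}.
\end{equation}
Both factors are $J$-contractive, so $\vp$ is in the Potapov class. Passing to $\wt\vp$ replaces $(Z_1,Z_2)$ by $(\wt Z_2,\wt Z_1)$. With $K_j(\mu,\lambda)=(Z_j(\mu)+\ov{Z_j(\lambda)})/(\mu+\ov\lambda)$ we have
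\[
K_o(\mu,\lambda)=\bbm{K_1(\mu,\lambda)&0\\0&0}+\bbm{Z_1(\mu)\\1}K_2(\mu,\lambda)\bbm{Z_1(\lambda)\\1}^* .
\]
So $(g_1,g_2)\mapsto(g_1+Z_1g_2,g_2)$ is unitary from $\cH(K_1)\oplus\cH(K_2)$ onto $\cH_o$. Since $K_j(\eta,\eta)\to0$, neither $\cH(K_j)$ contains a nonzero constant, and so neither does $\cH_o$.

In any passive formal realization of $\vp$, the conditions $u_1=0$ and $y_2=0$ define a dissipative relation. By \eqref{eq:graph} its resolvent $R^0$ satisfies
\begin{equation}\label{eq:rankone}
R=R^0+k_0c_0,\qquad k_0=k\sbm{0\\1},\quad c_0=\sbm{0&1}c .
\end{equation}

\begin{prop}\label{prop:family}
The function \eqref{eq:family} has a conservative realization if and only if $(v_1,v_2)$ passes the test.
\end{prop}

\begin{proof}
In a conservative formal realization, \eqref{eq:cc} and \eqref{eq:kk} give $c_0(\mu)c_0(\lambda)^*=K_2(\mu,\lambda)$ and $k_0(\mu)^*k_0(\lambda)=K_1(\lambda,\mu)$. So Lemma \ref{lem:reduction} applies to $R$ with the pair $(2v_2,2v_1)$, and to $\wt R$ with the reflection of $(2v_1,2v_2)$. Now use Lemma \ref{lem:node}.
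\end{proof}

\begin{ex}[Boundedness is not necessary]
Let $Z_1=\lambda^s$ and $Z_2=\lambda^{-s}$ with $0<s<1$. Then $v_1$ and $1/v_2$ are comparable to $|\lambda|^s$. This is a Muckenhoupt $A_2$ weight on $\ell_\sigma$, uniformly in $\sigma$. By \cite{HMW} the Riesz projection is uniformly bounded on the weighted $L^2$ spaces, which gives \eqref{eq:embed} for the pair $(v_2,v_1)$. So $\vp=\sbm{2&\lambda^s\\\lambda^{-s}&1}$ has all three realizations, although it is unbounded on every right half-plane.
\end{ex}

\begin{ex}[The three problems differ]
Let $Z_1=1$ and $Z_2=Z$, where $Z$ is either $\lambda^{1/2}$ or $1+\log(1+\lambda)$. In both cases $v_1v_2$ is unbounded on the positive real axis, so there is no conservative realization. In the model $S_o$ we have $k_0=0$ by \eqref{eq:Ro}. Hence $S_o$ is a system node.

To decide the matter for $S_c$, consider the observable model of $\wt\vp$, for which $Z_1=Z$ and $Z_2=1$. There $c_0(\cdot)x=g_2\in H^2$ and $\|c_0(\eta)\|=\eta^{-1/2}$. The vector $k_0(\lambda)$ corresponds to $(d_\lambda,0)$, where $d_\lambda(\mu)=(Z(\mu)-Z(\lambda))/(\lambda-\mu)$.

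For $Z=\lambda^{1/2}$, the map $g\mapsto\eta^{1/4}g(\eta\,\cdot)$ is unitary on $\cH(K_1)$. So $\|d_\eta\|=\eta^{-1/4}\|d_1\|$, and $\|k_0(\eta)c_0(\eta)\|$ is a positive multiple of $\eta^{-3/4}$. This violates \eqref{eq:kreiss}. Thus $\vp$ has an observable co-energy-preserving realization but no controllable energy-preserving one.

For $Z=1+\log(1+\lambda)$, let $g_1=\sum_jK_1(\cdot,\ov\lambda_j)\xi_j$ and $p(t)=\sum_j\xi_je^{-\lambda_jt}$ be finite sums. Since $\re Z\ge1$, we have $\|g_1\|^2\ge2\|p\|^2_{L^2(0,\infty)}$. The function
\[
-\wt k_0(\lambda)x=\sum_j\xi_j\int_1^\infty\frac{ds}{(s+\lambda)(s+\lambda_j)}
\]
is the Laplace transform of $t\mapsto\int_0^\infty e^{-(t+\tau)}(t+\tau)^{-1}p(\tau)\,d\tau$. By Hilbert's inequality its $H^2$ norm is at most $\pi\|p\|$. Lemmas \ref{lem:G} and \ref{lem:node} now show that $S_c$ is a system node. Thus both realizations of Theorem \ref{thm:models} exist, but no conservative one does.
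\end{ex}

\begin{ex}[A resolvent bound is not sufficient]
We construct a $J$-inner $\vp$ for which $R_o$ is the resolvent of a closed densely defined operator and satisfies \eqref{eq:kreiss}, but which has none of the three realizations. The measures are a large-scale variant of the Cantor example of Lacey, Sawyer and Uriarte-Tuero \cite{LSU}. For a related phenomenon concerning similarity to unitary operators, see \cite{NT}. Below, $c$ and $C$ are positive absolute constants.

Let $\Lambda$ be the set of nonnegative integers whose ternary digits are all $0$ or $2$, and let $\delta=\log2/\log3$. An interval of length $r\ge1$ contains at most $Cr^\delta$ points of $\Lambda$. Each bounded gap of $\Lambda$ has length $3^j+1$ for some $j\ge0$, which we call its order. It is immediately preceded by a block of $2^j$ points of $\Lambda$ of diameter less than $3^j$. For $j<N$ there are $2^{N-1-j}$ gaps of order $j$ in $[0,3^N]$.

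Let $\nu$ have mass $(9/2)^j$ at both trisection points of each gap of order $j$. If $r\ge1+\dist(t,\Lambda)$, then the atoms in $[t-r,t+r]$ come from gaps with $3^j\le6r$. At most $Cr^\delta2^{-j}$ gaps of order $j$ contribute. Hence
\begin{equation}\label{eq:nu}
\nu([t-r,t+r])\le Cr^{2-\delta}.
\end{equation}
Define $Z_1$, up to an imaginary constant, and $Z_2$ by
\[
\re Z_1(\lambda)=\int\frac{\re\lambda\;d\nu(s)}{|\lambda-is|^2},\qquad
Z_2(\lambda)=\sum_{s\in\Lambda}\frac1{\lambda-is}.
\]
Both are $o(\eta)$ and have imaginary boundary values almost everywhere. So $\vp$ is $J$-inner, and $S_o$ is a conservative formal realization by Lemma \ref{lem:completion}.

Let $\lambda=\sigma+it$ with $\sigma\ge1$, and put $d=\sigma+\dist(t,\Lambda)$. Summing over dyadic ranges of $|s-t|$ and using \eqref{eq:nu}, we get
\[
v_2(\lambda)\le C\sigma d^{\delta-2},\qquad
v_1(\lambda)\le Cd^{2-\delta}/\sigma+C\sigma d^{-\delta}\le Cd^{2-\delta}/\sigma .
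\]
Hence $\|k_0(\lambda)c_0(\lambda)\|=(v_1v_2)^{1/2}/\sigma\le C/\sigma$. By \eqref{eq:rankone}, $R_o$ satisfies \eqref{eq:kreiss}. As in the proof of Lemma \ref{lem:node}, it is the resolvent of a closed densely defined operator.

Now fix $\sigma\ge1$ and a gap of order $j$ with $3^j\ge12\sigma$. Within distance $\sigma$ of its middle third,
\[
\frac d{dt}\im Z_2(\sigma+it)=\sum_{s\in\Lambda}\frac{(t-s)^2-\sigma^2}{(\sigma^2+(t-s)^2)^2}\ge c\,(2/9)^j .
\]
So for every real $\beta$ we have $|\im Z_2-\beta|\ge c\,(2/3)^j$ throughout the $\sigma$-neighbourhood of at least one of the two atoms. The integral of $v_1$ over that neighbourhood is at least $(9/2)^j$. The gap therefore contributes at least $c\,2^j$ to $\int(\im Z_2-\beta)^2v_1\,dt$.

Let $j_0$ be the least $j$ with $3^j\ge12\sigma$, and let $\mu=\sigma+3^N$. Summing over the gaps in $[0,3^N]$ gives
\[
P_\mu\big[(\im Z_2-\beta)^2v_1\big]\ge c\,(N-j_0)(2/3)^N,\qquad\text{whereas}\qquad v_2(\mu)\le C(2/3)^N .
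\]
Since $v_2^\sharp=\im Z_2$, the test \eqref{eq:test} fails on $\ell_\sigma$. By Proposition \ref{prop:family} and Theorem \ref{thm:main}, none of the three realizations exists.
\end{ex}

\section{Final remarks}

The model formulas \eqref{eq:So} and \eqref{eq:Sc} and the uniqueness statements hold throughout the Potapov class. What can fail is the existence of the semigroup. By Lemma \ref{lem:node} and \eqref{eq:Ro}, in any dimension $S_o$ is a system node exactly when $\cH_o$ contains no nonzero constants and $R_o$ and $\wt R_o$ satisfy (G).

Theorem \ref{thm:main} replaces this requirement on all states by matrix inequalities for $\vp$ and its defect functions. Its proof needs finite-dimensional $\cU$ and $\cY$, above all because the constant in Lemma \ref{lem:carleson} depends on $n$. We do not know a comparable criterion for unbounded $\vp$ when these spaces are infinite dimensional.

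\end{document}
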